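# Undecidability of Gaussianity for partial linear factorizations into independent subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix $W$ partially factorizes a random vector $X$ if $WX$ consists of mutually independent blocks. For square matrices it is known exactly which blocks are forced to be Gaussian when several factorizations hold at once. We ask the same question for rectangular matrices and show that no algorithm answers it. The problem is $\Pi^0_2$-hard for three rational matrices of fixed size with blocks of dimension at most three. This holds without moment assumptions, and also for densities uniformly close to a Gaussian one. One particular triple characterizes the normal law if and only if the Collatz conjecture is true. For sub-Gaussian vectors the result is sharp: two factorizations are decided by linear algebra, while the problem for three or more is $\Pi^0_2$-complete. We also show that valid characterizations of this kind can be less stable than any prescribed computable rate.

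*Keywords:* independent subspace analysis, Darmois–Skitovich theorem, characterization of the normal law, undecidability

*MSC:* 62E10, 62H25, 60E10, 03D35

## 1. Introduction

Suppose that a random vector has independent coordinates in two different bases. By the Darmois–Skitovich theorem [5, 17], a coordinate of the first system that enters two coordinates of the second is Gaussian. The identifiability of Independent Component Analysis rests on this fact [1]. Ghurye and Olkin [8] extended it to vector-valued sources with invertible coefficient matrices. Gutch and Theis [9] allowed blocks of arbitrary sizes. They proved that a vector with finite covariance has an essentially unique decomposition into a Gaussian part and irreducible independent subspaces. Courtade [3] described, without moment assumptions, all laws that split along a given family of pairs of complementary orthogonal subspaces. Thus the ways in which complete factorizations can conflict are understood, and the resulting Gaussian components can be read off from the matrices.

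The factorizations in [3, 9] use all of $X$. If the dimension is reduced first, one obtains only a partial factorization $WX=(S_1,\dots,S_M)$, where $W$ has fewer rows than columns and nothing is said about the discarded directions. Partial factorizations with different reductions can still conflict, and the conflict can still force a component to be Gaussian. Which matrices have this effect?

Call a list of block matrices *forcing* if, whenever all of them partially factorize $X$, a designated scalar block is Gaussian. Our main result says that there is no effective description of these lists.

**Theorem 1.1.**

(i) *There are a dimension $n$ and block sizes, all at most three, for which the set of forcing triples $(W_1,W_2,W_3)$ of rational matrices is $\Pi^0_2$-hard. In particular, neither this set nor its complement is recursively enumerable.*

(ii) *One can compute a triple with blocks of size at most three that is forcing if and only if the Collatz conjecture holds.*

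*Both statements remain true if $X$ is restricted to any class that, for some $\eta>0$, contains all vectors with a smooth density between $1-\eta$ and $1+\eta$ times a Gaussian density.*

The last sentence covers the finite covariance setting of [9].

Section 2 fixes the terminology and collects the analytic tools. Section 3 proves Theorem 1.1, derives two consequences, and shows that the theorem is sharp for sub-Gaussian vectors. Section 4 compares the result with earlier work. An upper bound on the complexity is proved in the appendix.

## 2. Partial factorizations

### 2.1. Notation

Tuples of vectors are read as columns, and $u\cdot t=\sum_k u_kt_k$, also for complex vectors. Constants count as Gaussian. A random vector $Y$ is *sub-Gaussian* if $E\exp(\delta|Y|^2)<\infty$ for some $\delta>0$. Linear images and sums of sub-Gaussian vectors are sub-Gaussian, whatever their dependence. For such $Y$, the moment generating function $M_Y(t)=E\exp(t\cdot Y)$ is entire of order at most two. The fourth cumulant is denoted by $\kappa_4$.

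### 2.2. Schemes

**Definition 2.1.** A *scheme* on $\mathbb R^n$ is a list $(W_1,\dots,W_r)$ of rational matrices with $n$ columns. The rows of each matrix are linearly independent and are partitioned into blocks. The first block of $W_1$ is a single row.

A random vector $X$ *satisfies* the scheme if, for each $i$, the blocks of $W_iX$ are mutually independent. The first block $T$ of $W_1X$ is the *target*. The scheme is *forcing* if $T$ is Gaussian for every $X$ that satisfies it.

**Remark 2.1.** The theorem of Kac and Bernstein says that the scheme given by $W_1X=(X_1,X_2)$ and $W_2X=(X_1+X_2,X_1-X_2)$ is forcing.

### 2.3. Characteristic functions and complex zeros

The first lemma is the classical finite difference argument; see [10], or [6] for a recent account.

**Lemma 2.1.** *Let $\sum_kA_kS_k=\sum_lB_lS'_l$, where the $S_k$ are independent and so are the $S'_l$. Suppose that $S_1$ is scalar and that its coefficient $a=A_1\ne0$ lies in the range of none of the other matrices $A_k,B_l$. Then $S_1$ is Gaussian.*

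*Proof.* Let $\psi$ be the logarithm of the characteristic function of $S_1$ near $0$. For small $t$, the function $\psi(a\cdot t)$ is a sum of functions of $C^\top t$, where $C$ runs through the other matrices. Say there are $K$ of these. For each $C$ choose $u$ with $C^\top u=0$ and $a\cdot u=1$. Taking a difference with increment $hu$ removes the corresponding term.

Hence the $K$-th difference of $\psi$ with step $h$ vanishes near $0$ for all small $h$. As $\psi$ is continuous, it is a polynomial near $0$. By Marcinkiewicz's theorem [10, Lemma 1.4.2], this happens only for Gaussian laws. □

As in the proof of Cramér's theorem [4], a sub-Gaussian variable $T$ that is not Gaussian has $M_T(\zeta)=0$ for some $\zeta\in\mathbb C\setminus\{0\}$. Otherwise Hadamard's theorem would make $M_T$ the exponential of a quadratic polynomial. We will follow such a zero through a scheme.

**Definition 2.2.** Fix $\zeta\in\mathbb C\setminus\{0\}$. For a sub-Gaussian vector $Y$ in $\mathbb R^d$, let
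$$\Lambda(Y)=\{v\in\mathbb R^d\setminus\{0\}: M_Y(t)=0\text{ for all }t\in\mathbb C^d\text{ with }v\cdot t=\zeta\}.$$

**Lemma 2.2.** *Let $Y,Y'$ be sub-Gaussian and let $A$ be a real matrix.*

(i) *$\Lambda(Y)$ is bounded, and it is empty if $Y$ is Gaussian.*

(ii) *If $Y$ and $Y'$ are independent, then $\Lambda(Y+Y')=\Lambda(Y)\cup\Lambda(Y')$.*

(iii) *$A\Lambda(Y)\setminus\{0\}\subseteq\Lambda(AY)\subseteq\operatorname{range}A$. If $A$ is injective, then $\Lambda(AY)=A\Lambda(Y)$.*

*Proof.* (i) If $v\in\Lambda(Y)$, then $\zeta v/|v|^2$ is a zero of $M_Y$. There are no zeros near the origin, and there are none at all in the Gaussian case.

(ii) A product of two entire functions vanishes identically on a complex hyperplane exactly when one of the factors does.

(iii) The first inclusion follows from $M_{AY}(t)=M_Y(A^\top t)$. If $v\notin\operatorname{range}A$, there is $t$ with $A^\top t=0$ and $v\cdot t=\zeta$. Then $M_{AY}(t)=1$, so $v\notin\Lambda(AY)$. Finally, if $A$ is injective and $w\neq0$, then $A^\top$ maps the hyperplane $\{Aw\cdot t=\zeta\}$ onto the hyperplane $\{w\cdot t=\zeta\}$. □

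### 2.4. Perturbations of a Gaussian density

We will use real functions on $\mathbb R^d$ of the form
$$F(t)=\int e^{\mathrm i\omega\cdot t}\,\mu(d\omega),$$
where $\mu$ is a complex measure with compact support. Let $\|F\|$ be the total variation norm of $\mu$. We say that $F$ has *bandwidth* at most $R$ if $\mu$ is supported in $\{|\omega|\le R\}$.

The norm is submultiplicative, and bandwidths are subadditive under products. In particular, $\prod_k(1+F_k)$ converges to a function of the same kind if the norms and bandwidths of the $F_k$ are summable. A linear substitution does not increase the norm, and it multiplies the bandwidth by at most its operator norm.

**Lemma 2.3.** *Let $\gamma_\sigma$ be the density of $N(0,\sigma^2I)$, where $\sigma\ge1$, and let $F$ have bandwidth at most $R$. There is a smooth real function $\rho_F$, depending linearly on $F$, such that $\rho_1=1$ and*
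$$|\rho_F|\le e^{R^2/2}\|F\|,\qquad \int e^{t\cdot x}\rho_F(x)\gamma_\sigma(x)\,dx=e^{\sigma^2|t|^2/2}F(t).$$
*In particular, if $F(0)=1$ and $\delta=e^{R^2/2}\|F-1\|<1$, then $\rho_F\gamma_\sigma$ is a probability density and $|\rho_F-1|\le\delta$.*

*Proof.* Put
$$\rho_F(x)=\int\exp\Big(\frac{|\omega|^2}{2\sigma^2}+\frac{\mathrm i\omega\cdot x}{\sigma^2}\Big)\,\mu(d\omega).$$
Since $F$ is real, $\mu$ is Hermitian, so $\rho_F$ is real. The bound is immediate. The identity follows from Fubini's theorem and the Gaussian integral. □

## 3. Undecidability of Gaussianity

We turn an integer iteration into an automaton acting linearly on $\mathbb R^3$, and the automaton into a scheme. A zero of $M_T$ then travels around the three factorizations and performs one step of the automaton in each round.

### 3.1. Collatz systems

**Definition 3.1.** A *Collatz system* consists of the following data.

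- A modulus $p\ge1$, a nonempty finite set $J$ of positive integers that are pairwise incongruent modulo $p$, and positive integers $a_j,b_j$ for $j\in J$. They define a partial map on the positive integers by
$$g(pk+j)=a_jk+b_j\qquad(j\in J,\ k\ge0).$$
- Integers $m_0,\alpha\ge1$ and $\beta\ge0$ with $(\alpha,\beta)\neq(1,0)$. They define the *starting values* $m_0<m_1<\cdots$ by $m_{u+1}=\alpha m_u+\beta$.

The system *terminates* if there is no starting value at which all iterates of $g$ are defined.

**Theorem 3.1.** *From a Collatz system one can compute a scheme $(W_1,W_2,W_3)$ with blocks of size at most three and the following properties.*

(i) *If the system terminates, the scheme is forcing.*

(ii) *If it does not, then for every $\eta>0$ the scheme is satisfied by a vector with non-Gaussian target and a smooth density between $1-\eta$ and $1+\eta$ times a Gaussian density.*

*The dimension and the block sizes depend only on $|J|$.*

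We first deduce the main theorem. The encoding of machines is due to Minsky [14] and Conway [2]. The $\Pi^0_2$-completeness of a generalized Collatz problem was proved by Kurtz and Simon [12].

*Proof of Theorem 1.1.* Take a register machine with increment and decrement-or-jump instructions. Assign the primes $2,3,5,\dots$ to its registers and a further prime to each instruction. Code a configuration with register contents $r_1,r_2,\dots$ by $2^{r_1}3^{r_2}\cdots$ times the prime of the current instruction.

Let $p$ be the product of all these primes. Let $J\subseteq\{1,\dots,p\}$ consist of the numbers divisible by exactly one instruction prime, which belongs to a non-halting instruction. One step of the machine multiplies a code congruent to $j$ by a positive rational $\rho_j$ whose denominator divides both $p$ and $j$. So it is the map $g$ with $a_j=\rho_jp$ and $b_j=\rho_jj$.

Now let the machine be universal, so that on input $(z,u)$ it halts exactly when program number $z$ halts on $u$. Let $m_0$ be $2^z$ times the prime of the initial instruction, and put $\alpha=3$, $\beta=0$. The system terminates exactly when program $z$ halts on all inputs. This property of $z$ is $\Pi^0_2$-complete [16], and $J$ does not depend on $z$. Theorem 3.1 gives (i).

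For (ii), take $p=2$, $J=\{2,3\}$, $m_0=\alpha=\beta=1$ and
$$g(2k+2)=k+1,\qquad g(2k+3)=3k+5.$$
This is the map $m\mapsto m/2$ for even $m$ and $m\mapsto(3m+1)/2$ for odd $m$, left undefined at $1$. The last sentence of Theorem 1.1 follows from Theorem 3.1(ii). □

### 3.2. A linear automaton

Fix a Collatz system. Put $C=\max_j\max(a_j,b_j)$ and $\lambda=4C^2$. Then $g(m)\le Cm$ wherever $g$ is defined.

The automaton has the states $\{0\}\cup J$ and, for all $j,j'\in J$, the following transitions.

| Type | States | Action on $\mathbb R^3$ |
|---|---|---|
| 1 | $0\to0$ | $(x,y,h)\mapsto(\alpha x+\beta h,\ y,\ h)$ |
| 2 | $0\to j$ | $(x,y,h)\mapsto(x,y,h)$ |
| 3 | $j\to j$ | $(x,y,h)\mapsto(x-ph,\ y+a_jh,\ h)$ |
| 4 | $j\to j'$ | $(jh,y,h)\mapsto\lambda^{-1}(y+b_jh,\ 0,\ h)$ |

Transitions of type 4 are called *exits*. They apply only to vectors with $x=jh$. Every transition $e$ has the form $P_ew\mapsto Q_ew$ for $w\in\mathbb R^{d_e}$, with rational matrices $P_e,Q_e$ and $P_e$ injective. For exits we take $d_e=2$ and $w=(y,h)$. Otherwise $d_e=3$ and $P_e=I$.

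A *run* begins in the state $q_0=0$ with the vector $v_0=(m_0,0,1)$. Its $k$-th step uses a transition $e_k$ from $q_k$ to $q_{k+1}$, with
$$v_k=P_{e_k}w_k,\qquad v_{k+1}=Q_{e_k}w_k.$$
The *level* $\ell_k$ is the number of exits among $e_0,\dots,e_{k-1}$. The last coordinate of $v_k$ is $\lambda^{-\ell_k}$, so $v_k\ne0$.

**Lemma 3.1.**

(i) *If there is an infinite run with $(v_k)$ bounded, the system does not terminate.*

(ii) *Let $m$ be a starting value at which the first $L$ iterates of $g$ are defined, where $1\le L\le\infty$. There is a run with $L$ exits, ending with the last exit if $L<\infty$, that has at most $2mC^\ell$ steps of level $\ell$. At each such step,*
$$|v_k|,\ |w_k|,\ |v_{k+1}|\le3mC^{\ell+1}\lambda^{-\ell}.$$

*Proof.* A run leaves the state $0$ with a vector $(m,0,1)$, where $m$ can be any starting value. Suppose that it arrives in the state $j$ with the vector $h(m',0,1)$ and then makes $k$ steps of type 3. An exit is now possible exactly when $m'=pk+j$, and it produces $\lambda^{-1}h(g(m'),0,1)$.

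An infinite run with finitely many exits eventually repeats one transition of type 1 or 3, so its first coordinate is unbounded. A bounded infinite run therefore has infinitely many exits, which proves (i).

For (ii), let the run follow the orbit of $m$. Leaving the state $0$ takes at most $m$ steps. Passing from $m'=g^\ell(m)\le C^\ell m$ to $g(m')$ takes at most $m'$ steps. Throughout level $\ell$, and just after its exit, all coordinates lie between $0$ and $Cm'\lambda^{-\ell}$. □

### 3.3. The three matrices

The vector $W_iX$ will have the form $(S_i,N_i)$. The blocks of $N_i$ are scalar and are called *noise variables*. The remaining blocks are
$$S_1=\big(T,\ (Y^1_e)_e,\ (D_q)_q\big),\qquad S_2=(Y^2_e)_e,\qquad S_3=(Y^3_e)_e.$$
Here $e$ runs through the transitions and $q$ through the states. The block $Y^i_e$ has dimension $d_e$, and $D_q$ has dimension $3$. Define linear maps $Q$ and $P$, with one value in $\mathbb R^3$ for each state, by
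$$(QS_1)_q=\mathbf 1_{q=0}\,v_0T+D_q+\sum_{e\text{ ending in }q}Q_eY^1_e,\qquad (PS_2)_q=\sum_{e\text{ starting in }q}P_eY^2_e.$$

The three families are tied together by a vector $Z=(Z_{12},Z_{23},Z_{31},G,G')$ through the equations
$$
\begin{aligned}
(Z_{12},\ Z_{31},\ G+G')&=\big(QS_1,\ (Y^1_e)_e,\ S_1\big)+B_1N_1,\\
(Z_{12},\ Z_{23},\ G)&=(PS_2,\ S_2,\ 0)+B_2N_2,\\
(Z_{23},\ Z_{31},\ G')&=(S_3,\ S_3,\ 0)+B_3N_3.
\end{aligned}\tag{1}
$$
We abbreviate the $i$-th line as $V_iZ=A_iS_i+B_iN_i$. The matrix $V_iV_i^\top$ is diagonal with entries $1$ or $2$. Each of $Z_{12},Z_{23},Z_{31}$ occurs in two lines, so it has two expressions as a sum of blocks multiplied by matrices.

**Lemma 3.2.** *One can compute rational matrices $B_1,B_2,B_3$ of full row rank, with sizes depending only on $|J|$, that have the following properties.*

(i) *For some $\sigma\ge1$ and positive diagonal matrices $\Delta_i$,*
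$$A_iA_i^\top+B_i\Delta_iB_i^\top=\sigma^2V_iV_i^\top\qquad(i=1,2,3).$$

(ii) *In the two expressions for any of $Z_{12},Z_{23},Z_{31}$, the coefficient of each noise variable lies outside the range of the coefficient of every other block in either expression.*

*Proof.* If $V_i$ has $d$ rows, give $B_i$ exactly $d^2$ columns $b$. Require that the matrices $bb^\top$ span the symmetric matrices and that $V_iV_i^\top$ is a combination of them with strictly positive coefficients. This is an open condition. It holds for the unit vectors together with their pairwise sums and differences. It implies that $V_iV_i^\top-\sigma^{-2}A_iA_i^\top$ is also such a combination for large $\sigma$, which gives (i).

The vectors $Z_{12},Z_{23},Z_{31}$ have dimension at least six, and all ranges in (ii) have dimension at most three. So (ii) holds on an open dense set of triples $(B_1,B_2,B_3)$. Both requirements are decidable for rational matrices, and an enumeration finds a triple meeting them. □

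Add rational rows to $(A_i\ B_i)$ to obtain an invertible matrix $K_i$. Let $U_i$ have one coordinate for each added row. We define the scheme by
$$X=(Z,U_1,U_2,U_3),\qquad W_iX=K_i^{-1}(V_iZ,U_i)=:(S_i,N_i).\tag{2}$$
Each $W_i$ has independent rows, and (1) holds identically in $X$. For the Collatz conjecture, the lines of (1) have dimensions $65$, $65$ and $79$, and $n=14682$. We have not tried to reduce this number.

### 3.4. From a non-Gaussian target to a run

**Lemma 3.3.** *If some $X$ satisfies the scheme (2) and has a non-Gaussian target, then the system does not terminate.*

*Proof.* By Lemmas 2.1 and 3.2(ii), every noise variable is Gaussian. Thus $N_i$ is a Gaussian vector independent of $S_i$. The last two lines of (1) show that $G$ and $G'$ are each Gaussian. By the first line, $S_1$ is a sum of three Gaussian vectors, so it is sub-Gaussian. The two expressions for $Z_{31}$ show that $S_3$ is sub-Gaussian, and those for $Z_{23}$ then show the same for $S_2$.

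Choose a zero $\zeta$ of $M_T$ and use it in Definition 2.2. Applying Lemma 2.2(i) and (ii) to the parts of $Z_{23}$ and $Z_{31}$ with index $e$ gives
$$\Lambda(Y^2_e)=\Lambda(Y^3_e)=\Lambda(Y^1_e).\tag{3}$$
Write $\Lambda_q=\Lambda((Z_{12})_q)$. Since $1\in\Lambda(T)$, the first line of (1) gives $v_0\in\Lambda_0$.

Suppose that a run has reached $(q_k,v_k)$ with $v_k\in\Lambda_{q_k}$. By the second line of (1), $v_k\in\Lambda(P_eY^2_e)$ for some transition $e$ starting in $q_k$. Lemma 2.2(iii) gives $v_k=P_ew$ with $w\in\Lambda(Y^2_e)$. We can therefore extend the run by $e$, obtaining $v_{k+1}=Q_ew\ne0$. By (3) and the first line of (1),
$$v_{k+1}\in\Lambda(Q_eY^1_e)\subseteq\Lambda_{q_{k+1}}.$$

This constructs an infinite run inside the bounded set $\bigcup_q\Lambda_q$. Lemma 3.1(i) finishes the proof. □

### 3.5. From a run to a non-Gaussian target

The converse needs laws with infinitely many prescribed hyperplanes of zeros. These laws must also be marginals of one joint law, although they overlap in a cycle. We achieve both by keeping all of them uniformly close to Gaussian laws. The blocks $D_q$ make this possible: through the identity $(1-\theta)(1+\theta)=1-\theta^2$, they allow us to square the perturbation at every exit without losing a zero.

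We include finite runs, since they are needed for the stability result.

**Lemma 3.4.** *There are a constant $c>0$ and a Gaussian density $\gamma$ on $\mathbb R^n$, depending only on the system, with the following property. Let $m,L$ be as in Lemma 3.1(ii), let $0<\eta\le\frac12$, and put $\varepsilon=\eta\exp(-cm^4)$. Then there is a random vector $X$ such that*

(i) *$X$ has a smooth density between $(1-\eta)\gamma$ and $(1+\eta)\gamma$;*

(ii) *$\kappa_4(T)\ge\varepsilon$;*

(iii) *each $W_iX$ is within total variation distance $2^{-L}$ of a law with independent blocks.*

*For $L=\infty$, statement (iii) means that $X$ satisfies the scheme.*

*Proof.* *Step 1: the blocks.* Take the run from Lemma 3.1(ii), and put
$$\theta_\ell(\tau)=(\varepsilon\sin^2\tau)^{2^\ell}.$$
This function has norm at most $\varepsilon^{2^\ell}$ and bandwidth at most $2^{\ell+1}$, and
$$(1-\theta_\ell)(1+\theta_\ell)=1-\theta_{\ell+1}.\tag{4}$$
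Define $f_T=1-\theta_0$ and
$$f_e(t)=\prod_{k:\ e_k=e}\big(1-\theta_{\ell_k}(w_k\cdot t)\big),\qquad f_q(t)=\prod_{\substack{k:\ e_k\text{ an exit}\\ q_{k+1}=q}}\big(1+\theta_{\ell_k}(v_{k+1}\cdot t)\big).$$
In each product, the bandwidths of the factors sum to at most
$$\sum_{\ell\ge0}2mC^\ell\cdot2^{\ell+1}\cdot3mC^{\ell+1}\lambda^{-\ell}=24Cm^2.$$
Their distances from $1$ sum to at most $\sum_\ell2mC^\ell\varepsilon^{2^\ell}=O(m\varepsilon)$.

The functions $F_i$, $H$ and $F$ below are built from products of this kind by a fixed number of linear substitutions, products and sums. Hence there is $c_1\ge1$, depending only on the system, such that for $m\varepsilon\le\frac12$ all these functions have bandwidth at most $R=c_1m^2$ and lie within $c_1m\varepsilon$ of $1$ in norm. All of them equal $1$ at the origin. Put
$$\delta=c_1m\varepsilon\,e^{R^2/2}.$$
By choosing $c$ large, we make $\delta/\eta$ as small as we wish, uniformly in $m$ and $L$. In particular, Lemma 2.3 applies to each of these functions.

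Let $\nu_i$ be the following law for $(S_i,N_i)$. All blocks are independent, and $N_i$ has law $N(0,\Delta_i)$. The blocks $T$, $Y^i_e$ and $D_q$ have moment generating functions $e^{|t|^2/2}$ times $f_T$, $f_e$ and $f_q$, respectively. Expanding $\log f_T$ gives
$$\kappa_4(T)=8\varepsilon-12\varepsilon^2\ge\varepsilon.$$

*Step 2: agreement on the overlaps.* By Lemma 3.2(i), under $\nu_i$ the vector $A_iS_i+B_iN_i$ has moment generating function
$$\exp\big(\sigma^2|V_i^\top t|^2/2\big)F_i(t).\tag{5}$$
Here $F_i$ is the product of the functions $f$ belonging to the blocks of $S_i$, evaluated at the corresponding parts of $A_i^\top t$.

Let $x,y,z$ be the variables dual to $Z_{12},Z_{23},Z_{31}$, and let $s$ be dual to the last entry in the first line of (1). The functions $F_2$ and $F_3$ do not depend on their last arguments. We can thus write $F_1(x,z,s)$, $F_2(x,y)$ and $F_3(y,z)$. By construction,
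$$F_2(0,y)=F_3(y,0)=:b(y),\qquad F_3(0,z)=F_1(0,z,0)=b(z),\tag{6}$$
where $b(y)=\prod_ef_e(y_e)$. On the remaining overlap, using (4) at every exit, we find
$$
\begin{aligned}
F_2(x,0)&=\prod_k\big(1-\theta_{\ell_k}(v_k\cdot x_{q_k})\big),\\
F_1(x,0,0)&=\big(1-\theta_0(v_0\cdot x_0)\big)\prod_k\big(1-\theta_{\ell_{k+1}}(v_{k+1}\cdot x_{q_{k+1}})\big).
\end{aligned}
$$
If $L=\infty$, these products are equal. If the run ends at $(\bar q,\bar v)$, the second has one extra factor, $1-\theta_L(\bar v\cdot x_{\bar q})$. In that case we multiply $F_2(x,y)$ by this factor, keeping the name $F_2$ and leaving $\nu_2$ unchanged. This does not affect (6). In both cases we now have
$$F_1(x,0,0)=F_2(x,0)=:a(x).\tag{7}$$

*Step 3: a joint law for $Z$.* The function $F_1(0,0,s)$ is a product of factors $1\pm(\varepsilon\sin^2(u\cdot s))^{2^\ell}$. Replace every $\sin^2(u\cdot s)$ by $\sin(u\cdot s)\sin(u\cdot s')$, and call the result $H(s,s')$. It obeys the bounds of Step 1, and
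$$H(s,s)=F_1(0,0,s),\qquad H(s,0)=H(0,s')=1.\tag{8}$$
Define
$$
\begin{aligned}
F(x,y,z,s,s')={}&F_1(x,z,s')-F_1(0,z,s')+F_1(0,z,s)-F_1(0,0,s)+H(s,s')\\
&+F_2(x,y)+F_3(y,z)-a(x)-b(y)-b(z)+1.
\end{aligned}
$$
By (6)–(8), the two lines on the right restrict as follows.

| Restriction | First line | Second line |
|---|---|---|
| $y=0,\ s'=s$ | $F_1(x,z,s)$ | $0$ |
| $z=0,\ s'=0$ | $a(x)$ | $F_2(x,y)-a(x)$ |
| $x=0,\ s=0$ | $b(z)$ | $F_3(y,z)-b(z)$ |

Thus $F(V_i^\top t)=F_i(t)$ for $i=1,2,3$. Give $Z$ the density $\rho_F\gamma_\sigma$ from Lemma 2.3. By (5), $V_iZ$ has the law that $A_iS_i+B_iN_i$ has under $\nu_i$, except when $i=2$ and $L<\infty$.

In that case, the change of $F_2$ in Step 2 has norm at most $2\varepsilon^{2^L}$. Since $V_2V_2^\top=I$, Lemma 2.3 bounds the total variation distance between the two laws by
$$2e^{R^2/2}\varepsilon^{2^L}\le2\delta\,\varepsilon^{2^L-1}\le2^{-L}.$$

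*Step 4: a joint law for $X$.* Let $\pi_i(v,u)$ be the density of $K_i(S_i,N_i)$ under $\nu_i$, and let $\pi_i(u\mid v)$ be the corresponding conditional density. Given $Z$, draw $U_1,U_2,U_3$ independently with the densities $\pi_i(\,\cdot\mid V_iZ)$. By (2), $W_iX$ then has law $\nu_i$, up to the error just estimated for $i=2$. This proves (ii) and (iii).

The density of $X$ is the product of $\rho_F\gamma_\sigma$ and three smooth positive conditional densities. With $\varepsilon$ replaced by $0$, it is a Gaussian density $\gamma$ that does not depend on $m$ or $L$. Let $M$ bound the number of blocks in each $S_i$. Both $\pi_i$ and its first marginal lie between $(1-\delta)^M$ and $(1+\delta)^M$ times their values at $\varepsilon=0$, and $|\rho_F-1|\le\delta$. So (i) holds once $\delta/\eta$ is small enough. □

*Proof of Theorem 3.1.* The scheme (2) is computable from the system. Its blocks have size at most three, and all its dimensions depend only on $|J|$. Part (i) is Lemma 3.3, and part (ii) is Lemma 3.4 with $L=\infty$. □

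### 3.6. Stability and implication

In applications, independence holds only approximately. A forcing scheme can be extremely sensitive to this.

**Theorem 3.2.** *Let $\Gamma:\mathbb N\to\mathbb N$ be computable. There are a forcing scheme of three matrices, with blocks of size at most three, and a Gaussian density $\gamma$ with the following property. For every large $k$, some $X$ with density between $\gamma/2$ and $3\gamma/2$ has $\kappa_4(T)\ge1/k$, although each $W_iX$ is within total variation distance $2^{-\Gamma(k)}$ of a law with independent blocks.*

*Proof.* Take a register machine that halts on every input $u$, but only after more than $\max\{\Gamma(k):k\le2^{2^{u^2}}\}$ steps. Encode it as in Section 3.1, with starting values $m_u=3^um_0$. The system terminates, so its scheme is forcing.

Put $\varepsilon_u=\frac12\exp(-cm_u^4)$. For large $k$, let $u$ be the largest index with $\varepsilon_u\ge1/k$. Then $u$ is large, and
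$$k<1/\varepsilon_{u+1}\le2^{2^{u^2}}.$$
So more than $\Gamma(k)$ iterates of $g$ are defined at $m_u$. Apply Lemma 3.4 with $m=m_u$ and $\eta=\frac12$. □

The Gaussian conclusion can also be replaced by an independence statement.

**Theorem 3.3.** *In some fixed dimension, it is $\Pi^0_2$-hard to decide whether finitely many statements "$AX$ is independent of $BX$", with rational $A$ and $B$, imply another such statement.*

*Proof.* A scheme is a finite list of such statements. Append two coordinates $T',T''$ to the vector in (2). Add the hypotheses that each of the pairs
$$(T+T',\,T-T'),\qquad(T'+T'',\,T'-T''),\qquad(T,\,T'')$$
is independent. We claim that independence of $T+T''$ and $T-T''$ follows exactly when the system terminates.

If it terminates, $T$ is Gaussian. By Cramér's theorem [4], its independent summands $(T\pm T')/2$ are Gaussian. Hence $T'$ is Gaussian with the same variance as $T$. The same argument applies to $T''$. Independent Gaussians of equal variance have independent sum and difference.

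Otherwise take $X$ from Lemma 3.4 with $L=\infty$ and $\eta$ small, and write $f=f_T$. By Lemma 2.3, there is a law for $(T,T',T'')$ with moment generating function
$$e^{(t^2+t'^2+t''^2)/2}\big[f(t+t')+f(t'+t'')+f(t)f(t'')-f(t)-f(t')-f(t'')+1\big].$$
Setting $t''$, $t$ or $t'$ to zero reduces the bracket to $f(t+t')$, $f(t'+t'')$ or $f(t)f(t'')$. So the three added hypotheses hold, and $T$ has the correct law. Attach $(T',T'')$ to $X$ by their conditional law given $T$. As $T$ is not Gaussian, Remark 2.1 shows that $T+T''$ and $T-T''$ are dependent. □

### 3.7. Sharpness

Call $x\in\mathbb R^n$ a *free direction* of a scheme if $W_1x$ is the first unit vector and every $W_ix$ has at most one nonzero block. Whether such an $x$ exists is a question of linear algebra. Part (i) below is the known situation of [3, 9], included for comparison.

**Theorem 3.4.**

(i) *A scheme of square matrices is forcing if and only if it has no free direction.*

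(ii) *Among sub-Gaussian vectors, the same criterion holds for every scheme of two matrices.*

(iii) *Among sub-Gaussian vectors, for every $r\ge3$, the set of forcing schemes of $r$ matrices is $\Pi^0_2$-complete.*

*Proof.* If $x$ is a free direction and $\xi$ is a random sign, then $X=\xi x$ satisfies the scheme and has target $\xi$. For the converses in (i) and (ii), let $X$ satisfy the scheme with $T$ non-Gaussian.

(i) Let $x$ be the first column of $W_1^{-1}$. Apply Lemma 2.1 to $W_1^{-1}(W_1X)=W_i^{-1}(W_iX)$. It shows that $x$ lies in the range of one column block of $W_i^{-1}$, for every $i$. So $x$ is a free direction.

(ii) Choose $A,B$ such that $As=Bs'$ holds exactly for the pairs $(s,s')=(W_1x,W_2x)$. Let $a$ be the first column of $A$, and let $B_l$ be the column blocks of $B$. If $a\ne0$, then Lemma 2.2, applied with a zero of $M_T$, gives
$$a\in\Lambda(AW_1X)=\Lambda(BW_2X)\subseteq\bigcup_l\operatorname{range}B_l.$$
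Thus, whether or not $a$ vanishes, $a=Bs'$ for some $s'$ with at most one nonzero block. The choice of $A$ and $B$ provides a free direction.

(iii) Hardness follows from Theorem 1.1, repeating a matrix if $r>3$. Membership in $\Pi^0_2$ is proved in Appendix A. □

**Remark 3.1.** The criterion in (ii) needs a tail assumption. Let $\pi$ be the joint density of two independent standard Laplace variables, and let $a=(1,1)$. Since $\pi(\cdot-ka)\le e^{2k}\pi$, the function
$$(1+\delta)\sum_{k\ge0}(-\delta)^k\pi(\cdot-ka)$$
is a probability density for small $\delta>0$. Let $Y$ have this density, and let $T$ be an independent Bernoulli variable with parameter $\delta/(1+\delta)$. Then $Y+aT$ has density $\pi$. So the two factorizations $(T,Y)$ and $(Y_1+T,Y_2+T)$ are not forcing, although they have no free direction.

## 4. Discussion and Conclusion

The Darmois–Skitovich theorem and the results of [3, 8, 9] give finite conditions on coefficient matrices under which independence forces normality. Theorem 1.1 shows that no effective condition can cover all partial factorizations. No sound effective proof system can derive all valid characterizations of this type, or refute all invalid ones. The obstruction is present for smooth positive densities arbitrarily close to a Gaussian one, so assuming smoothness or moments does not remove it.

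Within characterization theory, the nearest precedent known to us is Linnik's work on identically distributed linear forms; see [10, Chapter 2]. There the answer depends on the zeros of an exponential sum formed from the coefficients. Our schemes assume no equality in distribution and no moments. The relations (3) and the sub-Gaussian tails both follow from independence alone. Following zeros of entire transforms goes back to Cramér [4], and matching marginals by inclusion and exclusion is a standard device for signed measures. The squaring identity (4) is what keeps our construction positive along an infinite computation.

There is also related work in logic. For independence between sets of coordinates, Geiger, Paz and Pearl [7] gave a complete finite system of axioms and an efficient decision procedure. Li [13] and Kühne and Yashfe [11] proved that implication between conditional independence statements is undecidable, by encoding word problems in discrete random variables. Theorem 3.3 uses no conditioning. It shows that passing from coordinates to linear statistics already destroys decidability, in a fixed dimension.

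Three questions remain open. We do not know whether blocks of dimension one or two suffice for undecidability. Without tail assumptions, we have no decision procedure for two factorizations, and Remark 3.1 shows that a different criterion would be needed. Finally, our upper bound uses the compactness of sub-Gaussian moment sequences, so the unrestricted problem may be harder than $\Pi^0_2$.

## Appendix A.

*Proof of the upper bound in Theorem 3.4(iii).* Let $y=(y_a)_{a\in\mathbb N^n}$ be a real array, and let $\mathcal L$ be the linear functional on polynomials with $\mathcal L(x^a)=y_a$. For integers $d\ge3$ and $K\ge1$, consider the following conditions.

1. $y_0=1$, and $|y_a|\le|a|^{|a|/2}$ for $a\ne0$, where $|a|=\sum_ka_k$.
2. Every matrix $(y_{a+b})_{|a|,|b|\le k}$ is positive semidefinite.
3. For each $i$, the value of $\mathcal L$ on a product of monomials in distinct blocks of $W_ix$ is the product of its values on these monomials.
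4. The $d$-th cumulant of the target, computed from $y$, has absolute value at least $1/K$.

Suppose that a sub-Gaussian $X$ satisfies the scheme and has a non-Gaussian target. After multiplying $X$ by a small constant, its moments satisfy conditions 1–3. Since $M_T$ is entire, some cumulant of $T$ of order at least three is nonzero. So condition 4 holds for some $d$ and $K$.

For the converse we use Nussbaum's theorem [15]. It says that an array satisfying condition 2 is the moment sequence of a measure if each of its $n$ marginal sequences $(s_k)$ satisfies Carleman's condition $\sum_ks_{2k}^{-1/(2k)}=\infty$. Condition 1 implies Carleman's condition, and it makes the measure a sub-Gaussian probability law. By condition 3, the moment generating function of each $W_iX$ factorizes over the blocks. By condition 4, the target is not Gaussian.

For fixed $d$ and $K$, condition 1 confines $y$ to a compact product of intervals. Conditions 1–4 form a computable list of closed semialgebraic constraints over $\mathbb Q$, each involving finitely many coordinates. By compactness, the list has a solution exactly when each finite initial part has one. The latter question is decidable by Tarski's theorem [18].

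Hence a scheme fails to be forcing among sub-Gaussian vectors exactly when there exist $d$ and $K$ such that a decidable statement holds for every initial part. This is a $\Sigma^0_2$ condition, so being forcing is $\Pi^0_2$. □
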